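# A Short Proof of the Effective Dimension Bound for Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalization error of kernel regression is controlled by a scale-sensitive effective dimension of the data. Zhang (2005) established this through an oracle inequality whose proof uses five lemmas, one of which is a quoted Bernstein inequality in Hilbert space. We give a simpler, self-contained proof with the same assumptions, constants and confidence level. One ratio inequality with a vector-valued multiplier controls both the linear and the quadratic part of the loss, and its exponential tail is obtained by multiplying out the powers of a sum. We also show that the oracle inequality implies a Bernstein inequality in Hilbert space, so that any self-contained proof has to establish one.

## 1 Introduction

A kernel method chooses its predictor from a space that may be infinite dimensional. At a fixed approximation scale, however, only a limited number of directions in that space affect the risk. Zhang (2005), building on Zhang (2003), measured this number by an effective dimension $D_\lambda$. His main result (Theorem 4.1 there) bounds, in terms of $D_\lambda$, the risk of any estimator with values in a convex set. Our aim is to give a simpler proof of that theorem.

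The original proof splits the excess loss into a linear part and a quadratic part, and treats them separately. For the quadratic part, it introduces a weighted inner product on self-adjoint operators and proves a trace inequality. Each part then receives its own ratio inequality, variance estimate and tail estimate. The tail estimates rest on a Bernstein inequality quoted from Yurinsky (1995). The standard proof of such an inequality bounds the second derivative of $\cosh\|\cdot\|$, applies Taylor's formula, and iterates conditional expectations. See Pinelis (1994), or Nguyen-Cung and Nguyen (2026) for a recent account.

Related bounds can be reached in other ways. Localized Rademacher complexities (Mendelson, 2003; Bartlett et al., 2005) and their offset versions (Kanade et al., 2022) apply to more general function classes, but they require concentration inequalities for suprema and give larger constants. The integral operator analyses of Caponnetto and De Vito (2007) and Lin et al. (2017) use estimates of the same kind as Zhang's. Mourtada and Rosasco (2022) avoid concentration inequalities entirely, but their result bounds the expected risk of ridge regression in a well-specified model. None of these works gives Zhang's theorem as stated, and the original proof is the simplest earlier one that we know.

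Our proof makes three simplifications. First, the quadratic part needs no analysis of its own. Since $f(x)^2=f\cdot[f(x)\psi_x]$, it is a linear part whose multiplier is the bounded feature vector $\psi_x$. Second, the cancellation that computes the variance of a sum of random vectors also works for every even moment. This gives the exponential tail from the multinomial theorem, without derivatives or martingales. Third, if the empirical excess risk is subtracted at the start with its final coefficient, then the theorem follows by completing one square.

Several ingredients are borrowed. The decomposition of the loss, the regularized norm, and the Cauchy–Schwarz reduction to an average of random vectors are due to Zhang (2005). The inequality in our Lemma 4.1 is known, as is the use of the hyperbolic cosine in proving it (Pinelis and Sakhanenko, 1986; Pinelis, 1994; Yurinsky, 1995). Expanding even powers is the classical moment method, and we claim no priority for its use in Hilbert space. Vector-valued multipliers are familiar from regression with vector-valued outputs (Caponnetto and De Vito, 2007; Li et al., 2023). Our contribution is the shorter route to the full theorem.

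The paper is organized as follows. Section 2 gives the setting and the bound to be proved. Section 3 expresses the effective dimension in principal component coordinates. The proof is in Section 4. Section 5 recovers a Bernstein inequality from the theorem, and Section 6 concludes.

## 2 The Kernel Regression Problem

Let $(x_1,y_1),\ldots,(x_n,y_n)$ be independent copies of $(x,y)$. We write $E$ for expectation and $\hat E$ for the average over this sample. Let $H$ be a reproducing kernel Hilbert space with feature map $\psi$, so that
$$p(x)=p\cdot\psi_x\qquad(p\in H),$$
and let $M_H\ge\sup_x\|\psi_x\|_H$ be finite. As usual, $H$ is separable and all functions of the data are measurable.

The true and empirical risks of $p$ under a loss $\phi$ are
$$L(p)=E\,\phi(p(x),y),\qquad \hat L(p)=\hat E\,\phi(p(x),y).$$
Let $C\subset H$ be convex, and let $p_C\in C$ minimize $L$ over $C$, with $L(p_C)$ finite. Write $\phi_1'$ for the derivative of $\phi$ in its first argument. Following Zhang (2005), we assume that there are constants $0<c_l\le c_u$ and $b_C\ge 0$ such that, for all real $u,v$ and all $x,y$,
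$$c_l(v-u)^2\le\phi(v,y)-\phi(u,y)-\phi_1'(u,y)(v-u)\le c_u(v-u)^2,\tag{1}$$
$$|\phi_1'(p_C(x),y)|\le b_Cc_l.\tag{2}$$

Let $\Sigma=E\,\psi_x\psi_x^T$, so that $f\cdot\Sigma f=Ef(x)^2$. For $\lambda>0$, define
$$D_\lambda=\mathrm{tr}\,[(\Sigma+\lambda I)^{-1}\Sigma],\qquad M_\lambda=\sup_x\,[\psi_x\cdot(\Sigma+\lambda I)^{-1}\psi_x]^{1/2}.$$
Zhang's theorem states that for each $\lambda,t>0$ and each sample dependent estimator $\hat p\in C$, with probability at least $1-4e^{-t}$,
$$L(\hat p)\le L(p_C)+\frac{2c_u}{c_l}[\hat L(\hat p)-\hat L(p_C)]+\lambda c_l\|\hat p-p_C\|_H^2+\frac{c_u^2\epsilon^2}{c_l}\big[b_C+M_H\|\hat p-p_C\|_H\big]^2.\tag{3}$$
The quantity $\epsilon=\epsilon_\lambda(t)$ can be read in two ways:
$$\epsilon=\sqrt{\frac{2tD_\lambda}{n}}+\frac{2tM_\lambda}{n}\qquad\text{or}\qquad\epsilon=\sqrt{\frac{2tD_\lambda}{n}+\frac{2tM_\lambda}{n}}.\tag{4}$$
The text that we follow prints the second expression, while its proofs produce and use the first. Neither is always smaller than the other, and we shall prove (3) for both.

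## 3 Effective dimensionality in principal component coordinates

The operator $\Sigma$ is positive and has trace at most $M_H^2$. Hence $H$ has an orthonormal basis of eigenvectors $u_j$ of $\Sigma$, with eigenvalues $\lambda_j\ge0$. Fix $\lambda>0$ and put
$$w_j(x)=\frac{u_j\cdot\psi_x}{\sqrt{\lambda_j+\lambda}}.$$
Then $Ew_j^2=\lambda_j/(\lambda_j+\lambda)$ and $\sum_jw_j(x)^2=\psi_x\cdot(\Sigma+\lambda I)^{-1}\psi_x$. Therefore
$$E\sum_jw_j^2=D_\lambda,\qquad\sum_jw_j(x)^2\le M_\lambda^2.\tag{5}$$
For $f\in H$, let $f_j=\sqrt{\lambda_j+\lambda}\,(f\cdot u_j)$. Parseval's identity gives
$$f(x)=\sum_jf_jw_j(x),\qquad\sum_jf_j^2=Ef^2+\lambda\|f\|_H^2=:\|f\|_\lambda^2.\tag{6}$$
The effective dimension enters the proof only through (5) and (6).

## 4 Proof of the Learning Bound

We first reduce the loss to a quadratic function. We then prove the ratio inequality, and combine the two in Theorem 4.1.

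### 4.1 Reduction to a quadratic loss

For $p\in C$, write
$$f=p-p_C,\qquad g=\phi_1'(p_C(x),y)/c_l,\qquad h=fg+f^2.$$
Here $g$ does not depend on $p$, and $|g|\le b_C$ by (2). Assumption (1) gives
$$c_lh\le\phi(p(x),y)-\phi(p_C(x),y)\le c_lfg+c_uf^2.\tag{7}$$
For $0<s\le1$, the upper bound applied to $p_C+sf\in C$ yields
$$0\le L(p_C+sf)-L(p_C)\le s\,c_lE[fg]+s^2c_uEf^2.$$
Dividing by $s$ and letting $s\to0$, we get $E[fg]\ge0$. Consequently $Eh\ge Ef^2$, and (7) gives $L(p)-L(p_C)\le c_uEh$. Together with the lower bound in (7), this shows that
$$\Delta(p):=L(p)-L(p_C)-\frac{2c_u}{c_l}[\hat L(p)-\hat L(p_C)]\le c_u(Eh-2\hat Eh).\tag{8}$$

### 4.2 A single ratio inequality

We begin with the tail bound.

**Lemma 4.1** *Let $\zeta=\zeta(x,y)$ take values in a separable Hilbert space, with $\|\zeta\|\le M$ and $E\|\zeta\|^2\le D$. If $t>0$ and $\epsilon\ge0$ satisfy $n\epsilon^2\ge2t(D+\epsilon M)$, then*
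$$P\big(\|(\hat E-E)\zeta\|>\epsilon\big)\le2e^{-t}.$$

**Proof** We may assume $D>0$, since otherwise $\zeta=0$ almost surely. Put
$$\theta=\frac{\epsilon}{D+\epsilon M},\qquad\xi_i=\theta\,(\zeta(x_i,y_i)-E\zeta),\qquad S=\sum_{i=1}^n\xi_i,$$
and multiply out
$$\|S\|^{2k}=\sum_{i_1,\ldots,i_{2k}}(\xi_{i_1}\cdot\xi_{i_2})\cdots(\xi_{i_{2k-1}}\cdot\xi_{i_{2k}}).$$
Given $m_1+\cdots+m_n=2k$, there are $(2k)!/\prod_im_i!$ terms in which each index $i$ occurs $m_i$ times. Each of them is at most $\prod_i\|\xi_i\|^{m_i}$. If some $m_i=1$, then the term is linear in $\xi_i$, and has mean zero by independence. Summing over $k$, and dropping the requirement that $\sum_i m_i$ be even, we obtain
$$E\cosh\|S\|=\sum_{k\ge0}\frac{E\|S\|^{2k}}{(2k)!}\le\sum_{m_1,\ldots,m_n\ne1}\ \prod_{i=1}^n\frac{E\|\xi_i\|^{m_i}}{m_i!}=\Big(1+\sum_{m\ge2}\frac{E\|\xi_1\|^m}{m!}\Big)^n.$$
Since $E\|\xi_1\|^2\le\theta^2D$, $\|\xi_1\|\le2\theta M$, $m!\ge2^{m-1}$ and $\theta M<1$,
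$$\sum_{m\ge2}\frac{E\|\xi_1\|^m}{m!}\le\frac{\theta^2D}{2}\sum_{m\ge2}(\theta M)^{m-2}=\frac{\theta^2D}{2(1-\theta M)}=\frac{\theta\epsilon}{2}.$$
Thus $Ee^{\|S\|}\le 2E\cosh\|S\|\le2e^{n\theta\epsilon/2}$. Markov's inequality now gives $P(\|S\|>n\theta\epsilon)\le2e^{-n\theta\epsilon/2}\le2e^{-t}$. □

For a real multiplier $a$, the next lemma is essentially the first of Zhang's two ratio inequalities. Allowing $a$ to be a vector adds nothing to its proof, and makes a second inequality unnecessary.

**Lemma 4.2** *Let $a=a(x,y)$ take values in a separable Hilbert space $V$, with $\|a\|_V\le c$. If $t>0$ and $\epsilon\ge0$ satisfy $n\epsilon^2\ge2t(D_\lambda+\epsilon M_\lambda)$, then with probability at least $1-2e^{-t}$,*
$$\|(\hat E-E)[f(x)a]\|_V\le c\,\epsilon\,\|f\|_\lambda\qquad\text{for all }f\in H.$$

**Proof** By scaling, we may take $c=1$. Regard $\zeta=(w_j(x)a)_j$ as an element of the Hilbert space of square summable sequences in $V$. By (5), Lemma 4.1 applies to $\zeta$ with $D=D_\lambda$ and $M=M_\lambda$. It remains to observe that, by (6) and the Cauchy–Schwarz inequality,
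$$\|(\hat E-E)[f(x)a]\|_V\le\sum_j|f_j|\,\|(\hat E-E)[w_ja]\|_V\le\|f\|_\lambda\,\|(\hat E-E)\zeta\|.$$
The series in (6) may be exchanged with $E$ because its partial sums are bounded by $\|f\|_\lambda M_\lambda$. □

### 4.3 The generalization bound

**Theorem 4.1** *Assume (1) and (2). Let $\lambda,t>0$, and let $\epsilon\ge0$ satisfy*
$$n\epsilon^2\ge2t\,\big(D_\lambda+\min(\epsilon,1)\,M_\lambda\big).\tag{9}$$
*Then with probability at least $1-4e^{-t}$, inequality (3) holds simultaneously for all $\hat p\in C$.*

**Proof** In the notation of Section 4.1, let $\rho=b_C+M_H\|f\|_H$. We have to show that for all $p\in C$,
$$\Delta(p)\le\lambda c_l\|f\|_H^2+c_u^2\epsilon^2\rho^2/c_l.$$

If $\epsilon>1$, this holds for every sample. Indeed, $-b_C^2/4\le h\le\rho M_H\|f\|_H$, so (8) gives
$$\Delta(p)\le c_u\big(\rho M_H\|f\|_H+b_C^2/2\big)\le c_u\rho^2\le c_u^2\epsilon^2\rho^2/c_l.$$

If $\epsilon\le1$, apply Lemma 4.2 with $a=g$ and with $a=\psi_x$. With probability at least $1-4e^{-t}$, we have for all $f\in H$:
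$$(E-\hat E)h=(E-\hat E)[f(x)g]+f\cdot(E-\hat E)[f(x)\psi_x]\le\epsilon\rho\|f\|_\lambda.$$
On this event, (8) and $c_uEh\ge c_lEf^2$ give
$$\begin{aligned}
\Delta(p)&\le2c_u(E-\hat E)h-c_uEh\\
&\le2c_u\epsilon\rho\|f\|_\lambda-c_l\|f\|_\lambda^2+\lambda c_l\|f\|_H^2\\
&\le c_u^2\epsilon^2\rho^2/c_l+\lambda c_l\|f\|_H^2,
\end{aligned}$$
where the last step completes the square in $\|f\|_\lambda$. □

Zhang's theorem is a special case.

**Corollary 4.1** *Assume (1) and (2), let $\lambda,t>0$, and let $\epsilon$ be either quantity in (4). Then every sample dependent estimator $\hat p\in C$ satisfies (3) with probability at least $1-4e^{-t}$.*

**Proof** The first quantity satisfies
$$\epsilon^2=\epsilon\sqrt{2tD_\lambda/n}+2t\epsilon M_\lambda/n\ge2t(D_\lambda+\epsilon M_\lambda)/n,$$
and the second satisfies $\epsilon^2=2t(D_\lambda+M_\lambda)/n$. In both cases (9) holds. □

## 5 An Example: the Linear Kernel

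Lemma 4.1 is the only probabilistic step in our proof. The following example, which is not needed for that proof, shows that a tail bound of this kind is already contained in the theorem.

Let $x$ be a zero-mean random vector in a separable Hilbert space $H$, with $\|x\|_H\le M$ and $E\|x\|_H^2=\sigma^2$. Take $\psi_x=x$, $C=H$, the least squares loss, and the constant output $y=1/2$. Then $L(p)=E(p\cdot x)^2+1/4$, so $p_C=0$, and we may take $c_l=c_u=b_C=1$ and $M_H=M$. Since $D_\lambda\le\sigma^2/\lambda$ and $M_\lambda\le M/\sqrt\lambda$, the first quantity in (4) is at most $\delta/\sqrt\lambda$, where
$$\delta=\sigma\sqrt{\frac{2t}{n}}+\frac{2tM}{n}.$$

Let $\bar x=\hat Ex$, and consider the estimator $\hat p=\bar x/\lambda$. It satisfies
$$L(\hat p)\ge L(0),\qquad\hat L(\hat p)-\hat L(0)=\hat E(\hat p\cdot x)^2-\hat p\cdot\bar x\le\frac{M^4}{\lambda^2}-\frac{\|\bar x\|_H^2}{\lambda}.$$
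Substitute these bounds into (3) and multiply by $\lambda$. With probability at least $1-4e^{-t}$,
$$\|\bar x\|_H^2\le\delta^2\Big(1+\frac{M^2}{\lambda}\Big)^2+\frac{2M^4}{\lambda}.$$
The right-hand side is not random, and it decreases to $\delta^2$ as $\lambda\to\infty$. Therefore
$$P\Big(\|\bar x\|_H>\sigma\sqrt{\frac{2t}{n}}+\frac{2tM}{n}\Big)\le4e^{-t}.$$
This is a Bernstein inequality in Hilbert space, with the usual constant in its leading term.

## 6 Conclusion

We have proved Zhang's bound for kernel regression, with its original constants, from two short lemmas and without quoting a concentration inequality. The corollary and the convergence rates that Zhang (2005) derives from the bound follow as before.

The proof keeps the Cauchy–Schwarz reduction of the original. With $a=\psi_x$, the sequence $\zeta$ in Lemma 4.2 is in fact Zhang's operator $\psi_x\psi_x^T$ written in coordinates. Treating $\psi_x$ as a bounded multiplier removes the trace inequality and the separate ratio, variance and tail estimates for that operator. The probabilistic work that remains is one Bernstein inequality, which Section 5 shows to be implied by the theorem, and which the multinomial expansion proves in a few lines.
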